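# Stochastic Accelerated Policy Gradient: On the $t^{-3/2}$ Rate of Nesterov Momentum Under Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated Policy Gradient (APG) adds Nesterov momentum to softmax policy gradient. With exact gradients it reaches an optimal policy at rate $\tilde O(1/t^2)$ (Chen et al., 2024). Whether this extends to sampled gradients was left open. We show that neither the rate nor the optimality of the limit survives, and we determine what replaces them. (i) With bounded unbiased advantage estimates and a fixed batch size, the sub-optimality gap is almost surely not $o(t^{-3/2})$, whatever the restart rule. (ii) The exponent $3/2$ is exact. If the estimates can take either sign, then on every finite MDP the method without restarts converges almost surely to a deterministic policy at rate $\tilde O(t^{-3/2})$. (iii) Every deterministic policy, including the worst one, is that limit with positive probability. Sub-optimal limits also occur when the restart test uses exact values. The convergence is driven by the gradient noise, and its exponent does not depend on the rewards.

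## 1 Introduction

Softmax policy gradient (PG) with exact gradients and a constant step size converges to an optimal policy at rate $\Theta(1/t)$ (Agarwal et al., 2021; Mei et al., 2020). Chen et al. (2024) added Nesterov momentum and a restart test, and proved that the resulting method, APG, has rate $\tilde O(1/t^2)$. They posed the extension to sampled gradients as an open problem. They also ran a stochastic variant, SAPG, whose curves suggested a rate $t^{-\alpha}$ with $1<\alpha<2$. This leaves the following question: *How much of the guarantee of APG remains when the gradient is estimated from on-policy samples?*

There are three obstacles to an answer.

(i) *The mean gradient stops describing the run.* If the probability of leaving the favored action is summable, the other actions are sampled only finitely often. Yet those samples carry almost all of the mean gradient.

(ii) *Noise is amplified.* Momentum eventually multiplies a perturbation made at iteration $t$ by about $t/2$.

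(iii) *The value is not monotone.* The exact-gradient analysis starts from monotone improvement, which a sampled step does not provide.

**Our Contributions.** We study the noise produced by the samples of the favored action, using a potential that couples the logits with their velocities.

- We prove a $t^{-3/2}$ lower bound that holds for every restart rule. It also rules out the rate $\tilde O(1/t^2)$ for batch sizes $O(t^\kappa)$ with any $\kappa<1$ (Theorem 1).
- Without restarts, we prove an almost sure upper bound that matches it up to logarithms. It holds for every finite MDP, initialization, step size and fixed batch size. The limit can be any deterministic policy (Theorem 2).
- We show that exact restarts do not restore global convergence, either for the standard estimator or for SAPG itself (Theorem 3). We also give instances with a fixed reward gap on which the method without restarts never removes more than a small fraction of the initial sub-optimality in the limit (Theorem 4).

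## 2 Related Work

**Table 1.** Softmax policies with nearly constant step sizes and, for sampled gradients, fixed batch sizes.

| Algorithm | Gradient | Limit | Rate | Reference |
|---|---|---|---|---|
| PG | exact | optimal | $\Theta(1/t)$ | Mei et al. (2020) |
| APG | exact | optimal | $\tilde O(1/t^2)$ | Chen et al. (2024) |
| PG, bandits | sampled | optimal | $O(1/t)$, small steps | Mei et al. (2023) |
| APG, any restarts | sampled | | not $o(t^{-3/2})$ | Theorem 1 |
| APG, no restarts | sampled | any deterministic policy | $\tilde O(t^{-3/2})$ | Theorem 2 |

**Stochastic Policy Gradient.** Without momentum, stochastic PG converges almost surely to the best arm of a bandit with distinct mean rewards, for every constant step size (Mei et al., 2023; 2024).

The closest work to ours is that of Chung et al. (2021) and Mei et al. (2021). They show that aggressive updates, such as natural and normalized PG, can sample one sub-optimal action forever. We use this failure mechanism. For bandits with noiseless rewards, Mei et al. (2021) also show that algorithms in a broad class cannot both beat the rate $1/t$ and reach the optimum almost surely. These results do not say which alternative holds for APG, and they do not give its rate. In their examples, commitment comes from updates of a fixed sign. In Theorem 2 it comes from updates whose mean is negligible.

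**Momentum in RL.** Momentum has been used to reduce the variance of policy gradients (Huang et al., 2020; Ding et al., 2022). Wang et al. (2026) study exponentially averaged natural gradients for KL-regularized bandits, in a small-step limit with fixed optimization time. These updates differ from APG, whose momentum coefficient tends to one.

**Nesterov's Method with Noise.** Error accumulation under acceleration is well known in convex optimization (Devolder et al., 2014). Our motivating example adds state-dependent noise to the differential equation of Su et al. (2016). It leads to a one-sided constraint on an integrated Brownian motion, a process studied by McKean (1963).

## 3 Preliminaries

**Markov Decision Processes.** Consider a finite MDP with states $\mathcal S$, $K\ge2$ actions, mean rewards $r(s,a)\in[0,1]$, discount $\gamma\in[0,1)$, and an initial distribution $\mu$ of full support. We write $V^\pi,Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ for the value, action-value and advantage functions, and $V^*,Q^*$ for the optimal ones. The discounted visitation distribution satisfies $d^\pi_\mu(s)\ge d_0:=(1-\gamma)\min_{s'}\mu(s')$.

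**Softmax Parameterization.** For $\pi_\theta(a|s)\propto e^{\theta(s,a)}$, the policy gradient is
$$\nabla_\theta V^{\pi_\theta}(\mu)=\frac1{1-\gamma}\,\mathbb E_{s\sim d_\mu^{\pi_\theta},\,a\sim\pi_\theta(\cdot|s)}\big[A^{\pi_\theta}(s,a)\nabla_\theta\ln\pi_\theta(a|s)\big].$$

**Notations.** $\|\cdot\|$ is the maximum norm. $\mathbb E_t$ and $\mathbb P_t$ condition on the history through iteration $t$. We put
$$p_t=(t-1)t(t+1),\qquad \beta_t=\frac{t-1}{t+2}=\frac{p_t}{p_{t+1}}.$$

## 4 Methodology

### 4.1 Stochastic Accelerated Policy Gradient

**Algorithm 1.** Start from $\omega_0=\theta_0$. The step sizes $\eta_t\in(0,\eta]$ and batch sizes $B_t$ are deterministic. At iteration $t\ge1$, let $\pi=\pi_{\omega_{t-1}}$ and draw $B_t$ conditionally independent samples $(s_i,a_i,\hat A_i)$. Here $s_i\sim d^\pi_\mu$, $a_i\sim\pi(\cdot|s_i)$, and $\hat A_i$ is an advantage estimate. Set
$$h_t=\frac{\eta_t}{(1-\gamma)B_t}\sum_i\hat A_i\,\nabla_\theta\ln\pi_\theta(a_i|s_i)\Big|_{\theta=\omega_{t-1}},$$
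$$\theta_t=\omega_{t-1}+h_t,\qquad \omega_t=\theta_t+I_t\beta_t(\theta_t-\theta_{t-1}).$$

A *restart rule* chooses $I_t\in[0,1]$ from the history, and may use full knowledge of the MDP. *No restarts* means $I_t\equiv1$. The *exact restart* of APG sets $I_t=0$ if the full momentum step would lower $V(\mu)$, and $I_t=1$ otherwise. It needs exact values, which samples do not supply.

The following assumptions are conditional on the history and on $(s_i,a_i)$.

**Assumption 1 (Bounded Unbiased Estimates).** $\hat A_i$ has mean $A^\pi(s_i,a_i)$, and $|\hat A_i|\le A_{\max}$.

**Assumption 2 (Two-Sided Noise, Fixed Parameters).** For some $\sigma>0$, each of the events $\hat A_i\ge\sigma$ and $\hat A_i\le-\sigma$ has probability at least $\sigma$. Moreover, $B_t=B$ and $\eta/2\le\eta_t\le\eta$.

**Remark 1.** The step sizes $\eta_t=\frac t{t+1}\frac{(1-\gamma)^3}{16}$ of Chen et al. are covered. For an example of the noise conditions, suppose rewards are Bernoulli with means in $(0,1)$. Run independent rollouts from $(s_i,a_i)$ and from $s_i$, stopping each after every step with probability $1-\gamma$. If $R$ and $R'$ are their last rewards, then $\hat A_i=(R-R')/(1-\gamma)$ satisfies both conditions.

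### 4.2 A Motivating Example

This subsection is heuristic and is not used in the proofs.

Take two arms with logit gap $x$, and suppose that only the leading arm is sampled. Its score has size $e^{-x}$, and so does its advantage. The update therefore has mean of order $e^{-2x}$ and noise of order $e^{-x}$. Dropping the mean and the constants gives
$$\ddot x+\tfrac3t\dot x=e^{-x}\dot W,$$
where $\dot W$ is white noise. This equation is invariant under $t\mapsto ct$, $x\mapsto x+\frac32\ln c$, which suggests $e^{-x}\approx t^{-3/2}$.

To see why symmetric noise pushes $x$ outward, let $U=t^3\dot x$ and $Y=t^9e^{-2x}$. Then $U$ is a Brownian motion run with the clock $\langle U\rangle$, and
$$dY=(9t^2-2U)\,d\langle U\rangle .$$
If the clock ran far beyond $t^4$, a long positive excursion of $U$ would make $Y$ negative, which is impossible. So the clock stays near $t^4$, and this again gives $e^{-x}\lesssim t^{-3/2}$.

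## 5 Convergence Analysis

All proofs are in the appendices.

### 5.1 Lower Bound

**Theorem 1 (Lower Bound for Every Restart Rule).** *Under Assumption 1, for every restart rule, state $s$ and action $b$, almost surely*
$$\limsup_{t\to\infty}t^{3/2}\big(1-\pi_{\theta_t}(b|s)\big)>0\qquad\text{or}\qquad\sum_tB_t\big(1-\pi_{\theta_t}(b|s)\big)=\infty .$$
*Consequently, suppose some state has a unique optimal action. If $B_t$ is bounded, then almost surely $V^*(\mu)-V^{\pi_{\theta_t}}(\mu)$ is not $o(t^{-3/2})$. If $B_t=O(t^\kappa)$ and $\alpha>\max\{3/2,1+\kappa\}$, then almost surely it is not $O(t^{-\alpha})$.*

**Remark 2.** The bound holds on almost every run, including the runs that find the optimal policy. It also applies when the advantages are exact and only states and actions are sampled.

### 5.2 Convergence Rate

**Theorem 2 (Exact Exponent and Random Limit).** *Under Assumptions 1 and 2, run Algorithm 1 without restarts from any $\theta_0$. There are a constant $C$ and a random variable $\pi_\infty$, taking values in the deterministic policies, such that:*

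*(i) Almost surely,*
$$\|\pi_{\theta_t}-\pi_\infty\|=O\big(t^{-3/2}\ln^Ct\big)\qquad\text{and}\qquad\limsup_{t\to\infty}t^{3/2}\|\pi_{\theta_t}-\pi_\infty\|>0 .$$

*(ii) $\mathbb P(\pi_\infty=\pi)>0$ for every deterministic policy $\pi$.*

**Remark 3.** The exponent $C$ depends on the problem and algorithm parameters, and the constant in $O(\cdot)$ is random. No uniqueness of optimal actions is needed. If the optimal policy $\pi^*$ is unique, the gap is comparable to $\|\pi_{\theta_t}-\pi^*\|$, so both bounds hold for the gap on the event $\pi_\infty=\pi^*$.

The proof has a local part and a global part. Appendix B turns the pair $(U,Y)$ of Section 4.2 into a discrete potential for any number of actions, and shows that small values of it trap the policy. Appendix C shows that every run gets infinitely many chances to be trapped.

### 5.3 Sub-optimal Limits

The SAPG of Chen et al. uses the exact restart and a different estimator: each sampled pair $(s,a)$ adds the exact derivative $\eta_t\,\partial V(\mu)/\partial\theta(s,a)$ to its own coordinate. The next theorem covers both estimators.

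**Theorem 3 (Exact Restarts).** *Consider a one-state MDP with $\theta_0=0$. Let $b$ be any action whose mean reward exceeds the average over all actions.*

*(i) Under Assumptions 1 and 2, Algorithm 1 with the exact restart satisfies $1-\pi_{\theta_t}(b)=\tilde O(t^{-3/2})$ with positive probability.*

*(ii) SAPG with a fixed batch size and $\eta/2\le\eta_t\le\eta$ satisfies $\pi_{\theta_t}(b)\to1$ with positive probability.*

**Remark 4.** With $b$ optimal, part (i) shows that the exponent in Theorem 1 is also sharp under the exact restart. With mean rewards $(0.9,0.8,0.1)$, both methods can converge to the second arm. Hence no rate $t^{-\alpha}$ with $\alpha>0$ holds for SAPG in general, either almost surely or in expectation.

Failure need not be rare. Let $\mathcal M_n$ have $n$ states, two actions, $\gamma=0$ and uniform $\mu$. In each state the rewards are Bernoulli with means $(1\pm\Delta)/2$, where $0<\Delta<1$. The uniform policy has gap $\Delta/2$.

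**Theorem 4 (Constant Final Gap).** *Fix $\eta$, $B$ and $\Delta$. Run Algorithm 1 on $\mathcal M_n$ from $\theta_0=0$, without restarts, with $\eta/2\le\eta_t\le\eta$ and the estimator of Remark 1. Then*
$$\lim_{n\to\infty}\mathbb E\big[V^*(\mu)-V^{\pi_\infty}(\mu)\big]=(1-\Delta)\frac\Delta2 .$$

The proof shows that the first sample with $\hat A\neq0$ at a state decides the final action there, with probability tending to one.

## 6 Concluding Remarks

With on-policy sampling and a fixed batch size, the exponent $2$ of APG becomes $3/2$, and the limit need not be optimal.

Several questions remain open. Our almost sure upper bound is for the method without restarts. Under the exact restart we prove it only with positive probability, for uniformly initialized bandits. The upper bound also uses two-sided noise, and we have not determined the power of the logarithm. Finally, Theorem 1 makes nearly linear batch growth necessary for the rate $\tilde O(1/t^2)$, but does not show that it suffices.

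# Appendix

## A Supporting Identities and the Lower Bound

### A.1 Useful Properties of the Updates

Fix a state $s$ and drop it from the notation. Norms are taken over the coordinates of $s$. Let $H=\eta A_{\max}/(1-\gamma)$.

A sample $(s,a)$ has score $\mathbf 1_a-\pi(\cdot|s)$, and samples at other states do not affect these coordinates. Hence $\|h_t\|\le H$, and
$$e^{-2H}\le\pi_{\theta_{t+1}}(a)/\pi_{\omega_t}(a)\le e^{2H}.\tag{1}$$

Fix an action $b$. For $a\ne b$ define
$$x_{t,a}=\theta_t(b)-\theta_t(a),\qquad u_{t,a}=x_{t,a}-x_{t-1,a},\qquad D_{t,a}=h_t(b)-h_t(a),$$
$$\zeta_t=\sum_{a\ne b}e^{-x_{t,a}},\qquad \epsilon_t=1-\pi_{\omega_t}(b).$$
The update rule gives
$$p_{t+1}u_{t+1,a}=I_t\,p_tu_{t,a}+p_{t+1}D_{t+1,a}.\tag{2}$$
The same weights underlie the expansion of the APG iterates in Chen et al. (2024).

Iteration $t$ is a *deviation* if its batch contains a pair $(s,a)$ with $a\ne b$. This has conditional probability at most $B_t\epsilon_{t-1}$. For every $t$, deviation or not, let
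$$\xi_t=\frac{\eta_t}{(1-\gamma)B_t}\sum_i\hat A_i\,\mathbb I\{(s_i,a_i)=(s,b)\}.$$
If $t$ is not a deviation, then
$$D_{t,a}=\xi_t\big(\epsilon_{t-1}+\pi_{\omega_{t-1}}(a)\big).\tag{3}$$
Since $\pi(b)A^\pi(s,b)=-\sum_{a\ne b}\pi(a)A^\pi(s,a)$, we always have
$$|\xi_t|\le H,\qquad|\mathbb E_{t-1}\xi_t|\le H\epsilon_{t-1}.\tag{4}$$

### A.2 Proof of Theorem 1

By (1), it suffices to show that the event
$$E=\Big\{t^{3/2}\epsilon_{t-1}\to0\ \text{ and }\ \textstyle\sum_tB_t\epsilon_{t-1}<\infty\Big\}$$
has probability zero. Fix $a\ne b$ and $c>0$. Let $\tilde D_t$ be the right side of (3) multiplied by $\mathbb I\{\epsilon_{t-1}\le ct^{-3/2}\}$, and put
$$S_t=\max_{j\le t}\Big|\sum_{i\le j}p_i\tilde D_i\Big|.$$
By (4), $|p_i\tilde D_i|\le2Hc\,i^{3/2}$ and $|\mathbb E_{i-1}[p_i\tilde D_i]|\le2Hc^2$. Doob's $L^2$ inequality for the martingale part gives
$$\mathbb ES_t\le4Hc\,t^2+2Hc^2t .$$

On $E$ there are almost surely finitely many deviations, by the conditional Borel–Cantelli lemma. So $D_{t,a}=\tilde D_t$ for all large $t$. By (2) and induction, $p_tu_{t,a}$ is a convex combination of the sums $\sum_{i=j}^tp_iD_{i,a}$ with $j\le t$. Therefore $|p_tu_{t,a}|\le2S_t+O(1)$ on $E$, and
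$$x_{t,a}\le O(1)+\sum_{j=2}^t2S_j/p_j .$$
On $E$ we also have $x_{t,a}\ge\frac32\ln t$ for large $t$. Fatou's lemma now yields
$$\tfrac32\,\mathbb P(E)\le\liminf_{t\to\infty}\frac1{\ln t}\sum_{j=2}^t\frac{2\,\mathbb ES_j}{p_j}\le8Hc .$$
Letting $c\to0$ proves the first claim.

For the consequences, let $b$ be the unique optimal action at $s$. Then
$$V^*(\mu)-V^\pi(\mu)\ge\mu(s)\big(1-\pi(b|s)\big)\min_{a\ne b}\big(V^*(s)-Q^*(s,a)\big).$$
Either of the excluded rates would thus violate both alternatives of the first claim. ∎

## B Local Analysis

Assumptions 1 and 2 hold from here on.

An iteration *reinforces* $(s,b)$ if all its samples equal $(s,b)$ and have $\hat A_i\ge\sigma$. For iteration $t$ this has conditional probability at least $(d_0\sigma(1-\epsilon_{t-1}))^B$. It implies $\xi_t\ge H_0:=\eta\sigma/(2(1-\gamma))$. Hence there are $\nu\in(0,1]$ and $\Gamma<\infty$ such that
$$\nu\le\mathbb E_t\xi_{t+1}^2\le\Gamma\nu\qquad\text{whenever }\epsilon_t\le\tfrac12 .\tag{5}$$
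We track the dependence on $\nu$ for use in Theorem 4.

For $M>0$ define the potential
$$\Phi_t(M)=\sum_{a\ne b}\exp\Big(-\frac{p_tu_{t,a}}M\Big)+\frac{\nu p_t^3\zeta_t^2}{M^3}.$$
Choose $\Lambda\ge2$ with $(K-1)(K+2)^{1/\Lambda}+(K+2)\Lambda^{-3}\le K$. Bounding each term separately shows that
$$\Phi_t(M)\le K+2\quad\Longrightarrow\quad\Phi_t(M')\le K\ \text{ for all }M'\ge\Lambda M.\tag{6}$$
Call time $t$ *calm* if $\Phi_t(\Lambda t^2)\le K$. In particular, $t$ is calm if all $u_{t,a}\ge0$ and $\zeta_t\le t^{-3/2}$.

In this appendix $T$ is a stopping time, and probabilities are conditional on the history through $T$. Lemmas 1 and 2 allow restarts under the following condition, which is vacuous without restarts.

**(R)** From time $T$ until just before the next deviation, $I_t<1$ only if $u_{t,a}\le0$ for all $a\ne b$.

**Lemma 1 (One Stage).** *There are $\delta,q\in(0,1)$, depending only on $K,H,\Gamma$, with the following property. Let $M$ be known at time $T$, with $T^2<M\le\delta\nu T^3$ and $\Phi_T(M)\le K$. Let $T'$ be the first $t>T$ such that $t$ is a deviation, or $\Phi_t(M)>K+1$, or $t^2\ge M$. Say that this stage fails if $T'$ is not a deviation and $\Phi_{T'}(M)>K+1$. Then:*

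*(i) $\zeta_t<1$ and $\nu\epsilon_t^2\le2(K+1)M^3/t^9$ for $T\le t<T'$.*

*(ii) If $T'$ is not a deviation, then $\Phi_{T'}(M)\le K+2$.*

*(iii) The stage fails with probability at most $1-q$.*

A stage *succeeds* if it neither fails nor ends in a deviation. In that case $T'^2\ge M$, so $T'$ is calm by (6).

*Proof.* All constants below depend only on $K,H,\Gamma$, and $\delta$ is chosen last.

**Step 1: the momentum step.** Fix $t\in[T,T')$ and put $\ell=M/p_{t+1}\le\delta\nu$. We have $t>1/\delta\ge38$ and $M>t^2$. These give $9/(t-1)\le10\ell$, and so $\beta_t^3\ge e^{-10\ell}$. Let
$$w_a=\frac{I_tp_tu_{t,a}}M,\qquad w=\min_{a\ne b}w_a,\qquad\bar\zeta=\sum_{a\ne b}e^{-x_{t,a}-\ell w_a},\qquad y=\frac{\nu\bar\zeta^2}{\ell^3}.$$
By (R), $w_a\ge p_tu_{t,a}/M\ge-\ln(K+1)$. Since $\omega_t(b)-\omega_t(a)=x_{t,a}+\ell w_a$, we have $\epsilon_t=\bar\zeta/(1+\bar\zeta)$. Since $\zeta_t\ge e^{\ell w}\bar\zeta$,
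$$K+1\ge\frac{\nu p_t^3\zeta_t^2}{M^3}=\frac{\beta_t^3\nu\zeta_t^2}{\ell^3}\ge y\,e^{\ell(2w-10)}.\tag{7}$$
For small $\delta$ this gives $y\le2(K+1)$, $\zeta_t<1$ and $\bar\zeta\le1$. This proves (i). It also gives $\epsilon_t\le\frac12$, so (5) applies.

**Step 2: the gradient step.** Put
$$X=\frac{\xi_{t+1}\bar\zeta}\ell,\qquad k_a=\frac{\epsilon_t+\pi_{\omega_t}(a)}{\bar\zeta}\in[\tfrac12,2],\qquad\chi_a=\frac{e^{-x_{t,a}-\ell w_a}}{\bar\zeta},$$
so that $\sum_{a\ne b}\chi_a=1$. If $t+1$ is not a deviation, then (2) and (3) give $\Phi_{t+1}(M)=g(X)$, where
$$g(z)=\sum_{a\ne b}e^{-w_a-k_az}+y\Big(\sum_{a\ne b}\chi_ae^{-\ell k_az}\Big)^2 .$$
Let $\tau=y\ell\le2(K+1)\delta$. By (7) and $e^z\ge1+z$,
$$g(0)\le\Phi_t(M)+(10-2w)\tau .\tag{8}$$
By (4) and (5),
$$X^2\le2(K+1)H^2\delta\le1,\qquad|\mathbb E_tX|\le H\tau,\qquad\tau\le\mathbb E_tX^2\le\Gamma\tau .$$
On $[-1,1]$, both $|g'|$ and $|g''|$ are at most a constant $C_1$. Every term of $g$ is decreasing, so $g'\le-\frac12e^{-w-2}$ there. Thus $\Delta g=g(X)-g(0)$ satisfies
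$$|\Delta g|\le C_1|X|,\qquad\mathbb E_t\Delta g\le C_2\tau,\qquad\mathbb E_t(\Delta g)^2\ge\tfrac14e^{-2w-4}\tau,$$
where $C_2=C_1(H+\Gamma)$.

**Step 3: a submartingale.** Let $c_3=\frac14e^{-C_2-14}$ and $C_4=10+2\ln(K+1)\ge10-2w$. Choose $\lambda\ge2$ with $c_3\lambda/3\ge C_2+2C_4$. Then take $\delta$ so small that $\lambda|\Delta g|\le1$ and $\lambda C_4\tau\le1$. With (8), these bounds give $g(X)\le K+2$, which proves (ii).

We claim that
$$\mathbb E_te^{-\lambda\Delta g}\ge e^{\lambda(10-2w)\tau}.\tag{9}$$
If $2w-10\ge C_2$, this follows from Jensen's inequality. Otherwise $\mathbb E_t(\Delta g)^2\ge c_3\tau$. Using $e^{-z}\ge1-z+z^2/3$ for $|z|\le1$, we get
$$\mathbb E_te^{-\lambda\Delta g}\ge1-\lambda C_2\tau+\tfrac13\lambda^2c_3\tau\ge1+2\lambda C_4\tau\ge e^{\lambda C_4\tau},$$
which proves (9).

Set $\tilde\Phi_T=\Phi_T(M)$ and $\tilde\Phi_{t+1}=g(X)$. This process equals $\Phi_t(M)$ through time $T'$, except possibly at $T'$ when that is a deviation. By (8) and (9), $e^{-\lambda\tilde\Phi_{t\wedge T'}}$ is a submartingale with values in $[0,1]$. Optional stopping gives
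$$e^{-\lambda K}\le\mathbb P(\text{no failure})+e^{-\lambda(K+1)} .$$
So (iii) holds with $q=e^{-\lambda K}(1-e^{-\lambda})$. ∎

**Lemma 2 (Trapping).** *There are $C,T_0$, depending only on $K,H,\Gamma,B$, with the following property. If $T\ge\max\{T_0,\nu^{-2}\}$ is calm, then with probability at least $1-1/\ln T$ there is no deviation after $T$, and*
$$\epsilon_t\le\bar\epsilon_t:=\nu^{-1/2}t^{-3/2}\ln^Ct\qquad\text{for all }t\ge T.$$

*Proof.* Put $M_k=\Lambda^kT^2$ and $t_0=T$. For $k=1,2,\dots$, run a stage with parameter $M_k$ from time $t_{k-1}$, and call its end $t_k$. Halt if a deviation has occurred or if $M_k>\delta\nu t_{k-1}^3$.

The other hypotheses of Lemma 1 hold automatically. Indeed $t_{k-1}\le\lceil\sqrt{M_{k-1}}\rceil$ gives $t_{k-1}^2<M_k$. Also $\Phi_{t_{k-1}}(M_k)\le K$, by calmness for $k=1$, and by Lemma 1(ii) and (6) for $k>1$.

Let $j_k=\lceil3q^{-1}\ln\ln M_k\rceil$. Let $F$ be the event that, for some $k\ge0$, stages $k+1,\dots,k+j_k$ are all run and all fail. By Lemma 1(iii),
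$$\mathbb P(F)\le\sum_{k\ge0}(\ln M_k)^{-3}=O(\ln^{-2}T).$$

Work outside $F$, and suppose that the stages before $k'$ were run with no deviation. Let $k<k'$ be the last successful one, with $k=0$ if there is none. Then $k'\le k+j_k$, and $M_k\le t^2$ for all $t\ge t_{k'-1}$. For these $t$,
$$M_{k'}\le\Lambda^{j_k}M_k\le t^2\ln^{C'}t,$$
where $C'$ depends only on $\Lambda$ and $q$. Since $\delta\nu t^3\ge\delta t^{5/2}$, stage $k'$ is run once $T_0$ is large enough. Lemma 1(i) then gives $\epsilon_t\le\bar\epsilon_t$ throughout that stage, for a suitable $C$.

Outside $F$, the bound $\epsilon_t\le\bar\epsilon_t$ therefore holds until the first deviation. A deviation outside $F$ thus has probability at most
$$B\sum_{t\ge T}\bar\epsilon_t=O(T^{-1/4}\ln^CT).$$
Adding $\mathbb P(F)$ and enlarging $T_0$ completes the proof. ∎

**Lemma 3 (Coasting).** *Suppose there are no restarts. For each $c>0$ there is $C_c$, depending only on $c,K,H,B$, with the following property. If $T\ge C_c$, $\zeta_T\le1/C_c$, and $u_{T,a}\ge c$ for all $a\ne b$, then $T^5$ is calm with probability at least $1-C_c\zeta_T$.*

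*Proof.* We use $p_{2T}\le9p_T$, which holds for $T\ge3$. Let $z_j=\zeta_Te^{-c\min\{j-T,T\}/18}$. Splitting the sums at $j=2T$ shows that, for a constant $C'$ depending on $c$,
$$\sum_{T\le j<T^5}z_j\le C'\zeta_T,\qquad\sum_{T\le j<T^5}p_{j+1}z_j\le C'p_T\zeta_T .$$

We claim that $p_tu_{t,a}\ge cp_T/2$ for all $a\ne b$ and $T\le t\le T^5$, as long as there is no deviation in $(T,t]$.

Suppose this holds through time $t$. Then these velocities are positive, and they are at least $c/18$ up to time $2T$. Hence $\epsilon_j\le\zeta_j\le z_j$ for $T\le j\le t$. If $t+1$ is not a deviation, (2)–(4) give
$$p_{t+1}u_{t+1,a}\ge cp_T-2HC'p_T\zeta_T\ge cp_T/2,$$
provided $C_c$ is large. This proves the claim.

A deviation in $(T,T^5]$ therefore has probability at most $BC'\zeta_T$. Without one, the velocities at $t=T^5$ are positive and $\zeta_t\le e^{-cT/18}\le t^{-3/2}$. So $T^5$ is calm. ∎

## C Almost Sure Convergence

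There are no restarts in this appendix. Constants may depend on all problem and algorithm parameters, but not on time.

### C.1 Supporting Lemmas

Let the *leader* $b_t$ maximize $\theta_t(\cdot)$, with ties broken in a fixed order. Put $\epsilon_t^*=1-\pi_{\omega_t}(b_t)$. For every action $a$, including the leader, define
$$G_{t,a}=\theta_t(b_t)-\theta_t(a),\qquad v_{t,a}=G_{t,a}-G_{t-1,a},$$
$$J_{t+1,a}=G_{t+1,b_t}+h_{t+1}(b_t)-h_{t+1}(a).$$
We have $G_{t+1,a}=G_{t+1,b_t}+\theta_{t+1}(b_t)-\theta_{t+1}(a)$ and $\theta_{t-1}(b_t)-\theta_{t-1}(a)\le G_{t-1,a}$. The update rule therefore gives
$$v_{t+1,a}\ge\beta_tv_{t,a}+J_{t+1,a},\qquad J_{t+1,a}\ge-2\|h_{t+1}\|,\qquad J_{t+1,b_t}\ge0.\tag{10}$$
These hold even when the leader changes.

A sample of the leader has a score of norm $\epsilon^*_t$. Other samples at $s$ have total probability at most $\epsilon^*_t$ and scores of norm at most one. Hence
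$$\mathbb E_t\|h_{t+1}\|\le2H\epsilon_t^*.\tag{11}$$

**Lemma 4 (Favorable Iterations).** *There is $c_0\in(0,1]$ such that the event $\mathcal G_{t+1}=\{J_{t+1,a}\ge c_0\text{ for all }a\ne b_t\}$ satisfies $\mathbb P_t(\mathcal G_{t+1})\ge c_0\epsilon^*_t$.*

*Proof.* There are three cases.

Suppose $\epsilon_t^*\le\frac14$. Require the first sample to be a non-leader at $s$ with $\hat A\le-\sigma$, and all others to be $(s,b_t)$ with $\hat A\ge\sigma$. This has probability at least $d_0\sigma\epsilon_t^*(3d_0\sigma/4)^{B-1}$. Since $\pi_{\omega_t}(b_t)-\pi_{\omega_t}(a)\ge\frac12$ for $a\ne b_t$, the first sample adds at least $H_0/(2B)$ to $h_{t+1}(b_t)-h_{t+1}(a)$. The other samples add nonnegative amounts.

Suppose $\epsilon_t^*>\frac14$ and $\pi_{\omega_t}(b_t)\ge e^{-4H-1}/K$. Then the iteration reinforces $(s,b_t)$ with probability bounded below, and in that event $J_{t+1,a}\ge H_0/4$ for $a\neq b_t$.

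Suppose $\pi_{\omega_t}(b_t)<e^{-4H-1}/K$. Then $\max_a\omega_t(a)-\omega_t(b_t)>4H+1$. Hence $G_{t+1,b_t}>2H+1$, and $J_{t+1,a}\ge1$ surely. ∎

**Lemma 5 (Bounded Velocity).** *We have $\sup_{T\ge1}\mathbb E\sum_{t=T}^{2T-1}\epsilon^*_t<\infty$. Consequently, $\liminf_t\|\theta_t-\theta_{t-1}\|<\infty$ almost surely.*

*Proof.* Let $L=\max\{4H+4,\,64K^2He^{2H}\}$, and let $\phi(v)$ be $v/L$ clipped to $[-1,1]$. For $T\le t\le2T$ put
$$\Psi_t=\sum_a(2-e^{-G_{t,a}})\,\phi(v_{t,a})+6K\sum_{j=T}^{t-1}\frac1{j+2},$$
so that $|\Psi_t|\le8K$. Since $\phi(\beta_tv)\ge\phi(v)-3/(t+2)$, the increment $\Delta\Psi=\Psi_{t+1}-\Psi_t$ is at least $\sum_a(P_a+N_a)$, where
$$P_a=(e^{-G_{t,a}}-e^{-G_{t+1,a}})\,\phi(v_{t+1,a}),$$
$$N_a=(2-e^{-G_{t,a}})\big(\phi(v_{t+1,a})-\phi(\beta_tv_{t,a})\big).$$
The two factors of $P_a$ have the same sign, so $P_a\ge0$. By (10), $N_a\ge-4\|h_{t+1}\|/L$.

Now fix the action $a\ne b_t$ with the largest $\pi_{\omega_t}(a)$. By (1),
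$$e^{-G_{t+1,a}}\ge\pi_{\theta_{t+1}}(a)\ge e^{-2H}\epsilon_t^*/K.$$

*Case 1: $|\beta_tv_{t,a}|\le L-1$.* On $\mathcal G_{t+1}$, every $N_{a'}$ is nonnegative and $N_a\ge c_0/L$. Off $\mathcal G_{t+1}$ we use $e^z-1\ge z$ and (11). For $\lambda>0$ this gives
$$\mathbb E_te^{\lambda\Delta\Psi}-1\ge\epsilon^*_t\big[c_0(e^{\lambda c_0/L}-1)-8KH\lambda/L\big].$$

*Case 2: $|\beta_tv_{t,a}|>L-1$.* If $|v_{t+1,a}|\ge L/2$, then
$$P_a\ge\tfrac12e^{-G_{t+1,a}}\,|e^{v_{t+1,a}}-1|\ge\tfrac14e^{-G_{t+1,a}}.$$
Otherwise, (10) and $L-1-2H\ge L/2$ force $\beta_tv_{t,a}<-(L-1)$, and then $N_a\ge\frac14$. Either way,
$$\Delta\Psi\ge\frac{e^{-2H}\epsilon^*_t}{4K}-\frac{4K\|h_{t+1}\|}L .$$
By (11) and the choice of $L$, $\mathbb E_te^{\lambda\Delta\Psi}-1\ge\lambda e^{-2H}\epsilon_t^*/(8K)$.

For a large constant $\lambda$, both cases give $\mathbb E_te^{\lambda\Delta\Psi}\ge1+\epsilon^*_t$. Summing the increments of $\mathbb Ee^{\lambda\Psi_t}$ yields $\mathbb E\sum_{t=T}^{2T-1}\epsilon_t^*\le e^{16K\lambda}$.

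Finally, the update rule gives
$$p_t(\theta_t-\theta_{t-1})=\sum_{j=2}^tp_jh_j .\tag{12}$$
Applying (11) and summing over dyadic blocks shows that $\sup_t\mathbb E\|\theta_t-\theta_{t-1}\|<\infty$. Fatou's lemma completes the proof. ∎

Call $t$ a *launch* if, with $b=b_t$, we have $u_{t,a}\ge c_0/2$ for all $a\ne b$.

**Lemma 6 (Dichotomy).** *Almost surely, there are infinitely many launches or $\sum_t\epsilon_t^*<\infty$.*

*Proof.* Let $Z_t=\min_av_{t,a}$. Then $Z_t\le v_{t,b_t}\le0$, and (10) gives $Z_{t+1}\ge Z_t-2\|h_{t+1}\|$.

On $\mathcal G_{t+1}$ we have $v_{t+1,a}\ge Z_t+c_0$ for $a\ne b_t$, and $v_{t+1,b_t}\ge0$. If $Z_t\le-c_0/2$, this gives $Z_{t+1}\ge Z_t+c_0/2$. If $Z_t>-c_0/2$, it gives $G_{t+1,a}\ge v_{t+1,a}>c_0/2$ for all $a\ne b_t$. In that case the leader is unchanged and $t+1$ is a launch.

Fix $T$. For $t\ge T$, let $\tilde Z_t=Z_t$ before the first launch after $T$, and let $\tilde Z_t=c_0/2$ from that launch on. Before the launch, the next increment of $\tilde Z$ is at least $-2\|h_{t+1}\|$ always, and at least $c_0/2$ on $\mathcal G_{t+1}$.

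Choose $\lambda>0$ with $c_0(e^{\lambda c_0/2}-1)-4H\lambda\ge1$. By Lemma 4 and (11), before the launch,
$$\mathbb E_te^{\lambda\tilde Z_{t+1}}\ge(1+\epsilon^*_t)\,e^{\lambda\tilde Z_t}.$$
So $e^{\lambda\tilde Z_t}$ is a bounded submartingale. It converges, and its compensator is almost surely finite.

If there is no launch after $T$, it follows that $Z_t$ has a limit in $[-\infty,0]$ and that $\sum_t\epsilon_t^*e^{\lambda Z_t}<\infty$. The limit is finite by Lemma 5, because $|Z_t|\le2\|\theta_t-\theta_{t-1}\|$. Hence $\sum_t\epsilon_t^*<\infty$. A union over $T$ completes the proof. ∎

### C.2 Putting Everything Together: Proof of Theorem 2(i)

Let $E_s$ be the event that $\epsilon_t=O(t^{-3/2}\ln^Ct)$ for some action $b$, with $C$ from Lemma 2. By Lévy's zero–one law, $\mathbb P_t(E_s)\to\mathbb I\{E_s\}$. To prove $\mathbb P(E_s)=1$, it therefore suffices to show that $\limsup_t\mathbb P_t(E_s)>0$ almost surely. We use the two cases of Lemma 6.

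**Infinitely many launches.** Let $t$ be a launch, let $b=b_t$, and let $m$ be a constant with $3\le m\le t$. Require the next $m$ iterations to reinforce $(s,b)$. During these iterations $p_ju_{j,a}$ does not decrease, so $b$ keeps the largest coordinate of $\omega_j$. The requirement thus has probability at least $(d_0\sigma/K)^{Bm}$. It gives
$$u_{t+m,a}\ge c_0/18,\qquad\zeta_{t+m}\le Ke^{-c_0m/18}.$$
Choose $m$ so that Lemma 3, with $c=c_0/18$, gives probability at least $\frac12$. For every large launch time $t$, Lemmas 3 and 2 then give
$$\mathbb P_t(E_s)\ge\tfrac14(d_0\sigma/K)^{Bm}.$$

**Summable $\epsilon_t^*$.** On this event, (11) and the conditional Borel–Cantelli lemma show that, almost surely, $\sum_t\|h_t\|<\infty$ and only finitely many iterations $j+1$ sample an action other than $b_j$ at $s$.

By (12) and Kronecker's lemma, $\theta_t-\theta_{t-1}\to0$. Taking $b=b_t$, we get $u_{t,a}\to0$ and $\zeta_t\to0$. So $\Phi_t(\delta\nu t^3)\to K-1$, and Lemma 1 applies at every large $t$ with $M=\delta\nu t^3$.

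Let $\mathcal N_t$ be the event that a non-leader is sampled at $s$ after iteration $t$. During the stage $\zeta_j<1$, so $b$ remains the leader. A deviation that ends the stage therefore implies $\mathcal N_t$.

For fixed $k$ and $t\ge k$ we have $\mathbb P_t(\mathcal N_t)\le\mathbb P_t(\mathcal N_k)$, and the right side tends to $\mathbb I\{\mathcal N_k\}$. Hence $\mathbb P_t(\mathcal N_t)\to0$ on the present event. For large $t$, the stage thus succeeds with probability at least $q/2$, and then it ends at a calm time. Lemma 2 gives $\mathbb P_t(E_s)\ge q/4$.

So $\mathbb P(E_s)=1$ for every $s$. With (1), this gives the limit $\pi_\infty$ and the upper bound. The upper bound is summable, so Theorem 1, applied to each of the finitely many pairs $(s,b)$, gives the lower bound. ∎

## D Sub-optimal Limits

**Lemma 7 (Repeated Reinforcement).** *Suppose that through iteration $T$ there are no restarts and all $D_{t,a}\ge0$. Suppose also that among any $n$ consecutive iterations, one has $D_{t,a}\ge c\,\epsilon_{t-1}$ for all $a\ne b$. Then all $u_{t,a}\ge0$, and $\zeta_T=O(T^{-2}\ln T)$ with a constant depending only on $c,n,\zeta_0$. In particular, $T$ is calm if it is large enough.*

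*Proof.* We have $u_{1,a}=D_{1,a}\geq0$. By (2), all velocities are nonnegative, so $\zeta_t$ does not increase. For $t\le T$,
$$\epsilon_{t-1}\ge1-\pi_{\theta_t}(b)\ge\zeta_T/(1+\zeta_0).$$
If $4n\le t\le T$, the interval $(t/2,t]$ contains at least $t/(4n)$ of the designated iterations, and each has $p_j\ge t^3/16$. So (2) gives $u_{t,a}\ge c'\zeta_Tt$ for a constant $c'>0$.

Summing over $t$ gives $\zeta_T\le\zeta_0e^{-c''\zeta_TT^2}$ for $T\ge8n$, with a constant $c''>0$. Hence $\zeta_TT^2=O(\ln T)$. ∎

**Proof of Theorem 2(ii).** Fix target actions $b(s)$ and a large $T$. With positive probability, the first $T$ iterations reinforce the pairs $(s,b(s))$ in cyclic order. Lemma 7 applies with $n=|\mathcal S|$ and $c=H_0$, so $T$ is then calm for every pair. By Lemma 2, all states converge to their targets with conditional probability at least $1-|\mathcal S|/\ln T>0$. ∎

**Proof of Theorem 3.** As long as only $b$ has been sampled, symmetry makes all $x_{t,a}$ equal to one number $x_t$. The value is strictly increasing in this number, because $r(b)$ exceeds the mean $\bar r$ of the other rewards. So the exact restart occurs only when $x_t<x_{t-1}$.

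(i) With positive probability, the first $T$ iterations reinforce $b$. The velocities are then nonnegative, so there is no restart, and a large $T$ is calm by Lemma 7. Condition (R) holds by the previous paragraph. Lemma 2 and (1) give the claim.

(ii) Consider the deterministic path on which SAPG samples only $b$. By induction, $x_t$ increases, there is no restart, and $\pi_{\omega_t}(b)\ge1/K$. Moreover,
$$D_{t,a}=h_t(b)\ge\frac{\eta}{2K}\big(r(b)-\bar r\big)\epsilon_{t-1}.$$
Lemma 7 with $n=1$ gives $\epsilon_t\le\zeta_t=O(t^{-2}\ln t)$. The path therefore has probability $\prod_{t\ge0}(1-\epsilon_t)^B>0$. ∎

**Proof of Theorem 4.** Here $H=\eta$, and $\pi_\infty$ exists by Theorem 2. Fix a state $s$, and call a sample *informative* if it is at $s$ and has $\hat A\ne0$.

We first check (5). Clearly $\mathbb E_t\xi_{t+1}^2\le\eta^2B/n$. Suppose $\epsilon_t\le\frac12$. The first sample is an informative sample of $b$, with no other sample at $s$, with probability at least
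$$\frac{1-\Delta}{4n}\Big(1-\frac1n\Big)^{B-1}.$$
In that event $|\xi_{t+1}|\ge\eta/(2B)$. So (5) holds with $\nu=\Theta(1/n)$ and with $\Gamma$ independent of $n$. The constants of Lemmas 2 and 3 are then independent of $n$.

Until the first informative sample, the policy at $s$ is uniform and $R'$ is a fair coin. Let $T_1$ be the iteration of that sample. Let $b$ be the action it favors: the sampled action if $\hat A=1$, and the other action if $\hat A=-1$. Then $b$ is the worse action with probability exactly $(1-\Delta)/2$.

Put $m=\lfloor\sqrt n\rfloor$. With probability $1-O(B/\sqrt n)$, we have $T_1>m$ and there is no further informative sample through iteration $T=T_1+m$. On this event, $u_{T_1,a}=\eta_{T_1}/B$ for the action $a\ne b$. Since $T\le2T_1$, (2) gives
$$u_{j,a}\ge c:=\frac{\eta}{18B}\quad\text{for }T_1\le j\le T,\qquad\text{and hence}\qquad\zeta_T\le e^{-cm}.$$
By Lemma 3, time $T^5$ is calm with probability $1-o(1)$. For large $n$ we have $T^5\ge n^{5/2}\ge\max\{T_0,\nu^{-2}\}$. So Lemma 2 shows that $\pi_\infty$ plays $b$ at $s$ with probability $1-o(1)$.

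Each state therefore ends at the worse action with probability $(1-\Delta)/2+o(1)$. Each such state contributes $\Delta/n$ to the gap, and summing over the $n$ states proves the theorem. ∎
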